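# On the exact per-user loss of rate selection in channel allocation with a common transmission rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming; Linear programming relaxation; Rounding; Radio resource allocation

## Abstract

We consider channel allocation in mobile systems where all channels of a user carry one rate, chosen from $R$ candidates. Zhao and Yuan (2024) compared several integer formulations of this problem, and used their linear programming (LP) relaxations to select the rates. We determine how far this approach can be taken if every user is to keep a share of its own LP throughput. Let $\kappa_2=2$, and

$$\kappa_R=\Big(1+\sqrt{\tfrac{R-2}{R-1}}\Big)^2<4\qquad (R\ge 3).$$

Every LP solution of their model SEP admits a rate selection under which each user keeps a fraction $1/\kappa_R$ of its throughput, less at most one channel. No linear formulation has a better worst-case guarantee. For sufficiently widely spaced rates, we construct instances without demand bounds in which even a convex combination of integer solutions loses a factor arbitrarily close to $\kappa_R$. A randomized rounding scheme attains $(1+\varepsilon)\kappa_R$ in expected polynomial time. As consequences, an instance for which the LP of SEP is feasible becomes integer feasible with four copies of each channel, and $\kappa_R$ is the exact power of preemption for makespan on unrelated machines when each job has at most $R$ eligible machines.

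## 1. Introduction

In 4G and 5G networks, a base station divides its channels among its users, and all channels given to one user must carry the same rate. A high rate is supported by few channels, whereas a low rate wastes the good ones. Zhao and Yuan (2024) call the resulting problem channel allocation with common rate (CACR). They prove that it is NP-hard, and that it becomes a network flow problem once the rates are fixed. Among their formulations, a compact model named SEP attains the strongest LP bound. They obtain integer solutions by solving an LP, deriving one rate per user from it, and solving the flow problem.

In their experiments this works well for total utility, but it can fail to meet the demands of individual users. The difficulty is that an LP solution serves a user by a mixture of rates, and only one of them survives. This raises two questions. How much of each user's LP throughput can the best rate selection preserve? Would a stronger formulation preserve more?

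We answer both exactly, in the worst case over all instances with $R$ rates. For SEP the loss is a factor $\kappa_R$, apart from rounding each user's number of channels down to an integer. For $R=2,3,4$ and $9$, the factor is approximately $2$, $2.91$, $3.30$ and $3.75$, and it tends to $4$. In comparison, keeping each user's most productive rate guarantees only a factor $R$. With widely spaced rates, the factor $\kappa_R$ is approached even within the convex hull of the integer solutions. Thus, by this measure, neither valid inequalities nor additional variables can improve on SEP.

## 2. Literature review

Zhao and Yuan (2024) order their formulations by LP bound, but give no worst-case guarantee for rounding. Without demand bounds, the utility of a user is a maximum of additive functions, so a fraction $1-1/e$ of the total LP utility can be retained (Feige, 2009). Such a guarantee allows some users to receive nothing.

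Guarantees for all users at once are studied in max-min allocation. For restricted additive valuations, Asadpour et al. (2012) bound the gap of the configuration LP by 4, and Boehmer and Huang (2026) by 3.4. Bamas et al. (2021) round configurations of different sizes within a factor $O(\log\log n)$, where $n$ is the number of resources. A recent preprint (arXiv:2612.27203) obtains a constant factor for the restricted submodular problem that they study. In these configuration LPs, every configuration meets a common target. In our setting, the rates of a user may yield very different throughputs, and the aim is the exact constant.

The closest exact result is in machine scheduling. On unrelated machines, forbidding preemption increases the makespan by a factor of at most 4 (Lin and Vitter, 1992), and Correa et al. (2012) show by an iterative construction that this is tight. That setting corresponds to channel sets that are pairwise equal or disjoint. Our example follows their idea of forcing jobs step by step, but uses only $R$ options per user. Our upper bound permits arbitrary overlap of the channel sets. To our knowledge, the exact dependence on $R$ is new even for machine scheduling.

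The upper bound uses the mixed characteristic polynomials of Marcus et al. (2015). The root estimate behind Lemma 3 is not new. It appears for matrix pavings in Leake and Ravichandran (2020), and Xu et al. (2023) treat matrices of bounded rank. We include a proof of the case needed. Polynomial-time algorithms for Kadison–Singer partitions are given by Ezeunala and Jiang (2026) and Jadbabaie et al. (2026). The latter also use determinant ratios as acceptance probabilities in a repair procedure for graph signings. Our rounding scheme uses such an acceptance rule too, and its analysis is inspired by Moser and Tardos (2010) and Kolipaka and Szegedy (2011).

## 3. Problem definition

An instance has users $\mathcal I=\{1,\dots,I\}$, channels $\mathcal L=\{1,\dots,L\}$, and rates $0<v_1<\dots<v_R$, with $R\ge2$. The channels supporting rate $r$ for user $i$ form the set $\mathcal L_{ir}$, where $\mathcal L_{i1}\supseteq\dots\supseteq\mathcal L_{iR}$. User $i$ has weight $w_i>0$. Its demand bounds require between $\underline n_{ir}$ and $\bar n_{ir}$ channels at rate $r$, and both numbers are integers. An instance without demand bounds has $\underline n_{ir}=0$ and $\bar n_{ir}=L$. The LP relaxation of SEP is

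$$
\begin{aligned}
\max\ & \textstyle\sum_{i,r,\ell} w_iv_r\,y_{ir\ell} && &&\text{(1a)}\\
\text{s.t. }& \textstyle\sum_r x_{ir}=1 && \forall i &&\text{(1b)}\\
& y_{ir\ell}\le x_{ir} && \forall i,r,\ell &&\text{(1c)}\\
& \textstyle\sum_{i,r} y_{ir\ell}\le 1 && \forall \ell &&\text{(1d)}\\
& \underline n_{ir}x_{ir}\le \textstyle\sum_\ell y_{ir\ell}\le \bar n_{ir}x_{ir} && \forall i,r &&\text{(1e)}
\end{aligned}
$$

with $x,y\ge0$, and $y_{ir\ell}=0$ for $\ell\notin\mathcal L_{ir}$. The binary solutions are the solutions of CACR. The *throughput* of user $i$ is $T_i=\sum_{r,\ell}v_ry_{ir\ell}$.

Given a rate selection $(r_i)$, a *flow* consists of numbers $f_{i\ell}\ge0$ that vanish for $\ell\notin\mathcal L_{ir_i}$. It gives $\sum_\ell f_{i\ell}$ channels to user $i$, and its *load* is $\max_\ell\sum_i f_{i\ell}$. By the max-flow min-cut theorem, a flow of load at most $k$ giving $n_i$ channels to each user $i$ exists if and only if

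$$\sum_{i\in U}n_i\le k\,\Big|\bigcup_{i\in U}\mathcal L_{ir_i}\Big|\qquad\text{for all }U\subseteq\mathcal I. \tag{2}$$

The *loss* of a throughput vector $T$ is the smallest load, over all rate selections, of a flow giving $T_i/v_{r_i}$ channels to each user $i$.

**Remark 1.** Loss $k$ means that, with one rate per user and divisible channels, delivering $T$ takes $k$ times the spectrum. Equivalently, $1/k$ is the largest fraction of $T$ that all users can keep in the given spectrum. By flow integrality, each user can then be given $\lfloor T_i/(kv_{r_i})\rfloor$ whole channels. This rounding is unavoidable, as two users sharing one channel show. The reduced allocation need not satisfy lower demand bounds, which we address in Corollary 7. □

## 4. A lower bound for all formulations

Consider any formulation of CACR in which the throughputs are linear in the variables. Its LP relaxation admits every convex combination of integer throughput vectors. It therefore suffices to find such a combination with large loss.

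**Proposition 1.** *Let $R\ge2$ and $0<k<\kappa_R$. There is $M>1$ such that, for any rational rates with $v_{r+1}\ge Mv_r$ for all $r<R$, some instance without demand bounds has a convex combination of integer solutions with loss greater than $k$.*

**Proof.** We arrange users and pools of channels in a tree, so that every rate selection overloads a pool.

*Parameters.* Let $q=R-1$. For a positive integer $N$, set

$$\delta=\frac1{qN+1},\quad a=N\delta,\quad m=(q-1)N+1,\quad g=qa=1-\delta,\quad h=m\delta=1-a .$$

Note that $g\ge1/2$. If $R=2$, then $N=1$ gives $(\sqrt g+\sqrt h)^2=2$. If $R\ge3$, then $(\sqrt g+\sqrt h)^2\to\kappa_R$ as $N\to\infty$. Hence we can fix $N$ and a rational $K$ with $k<K<(\sqrt g+\sqrt h)^2$. Choose $M$ such that $\eta=2/(M-1)$ satisfies $1/K+\eta<1/k$.

Let $b_0=1$. For $t=1,2,\dots$, let $s_t=\max\{g,\,K-hb_{t-1}\}$. If $s_t=g$, stop and set $D=t$. Otherwise let $b_t=s_t/(s_t-g)$. The process stops, because whenever $s_t$ and $s_{t+1}$ both exceed $g$,

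$$s_t-s_{t+1}=(s_t-g)+\frac{gh}{s_t-g}+g+h-K\ \ge\ (\sqrt g+\sqrt h)^2-K>0 .$$

By construction,

$$s_t+hb_{t-1}\ge K\quad(1\le t\le D),\qquad \frac g{s_t}+\frac1{b_t}=1\quad(1\le t<D). \tag{3}$$

*The instance.* The root is a user of level $D$. Each user $i$ of level $t\ge1$ *owns* $q$ new pools $P_{i2},\dots,P_{iR}$. Each of these pools has $m$ new users of level $t-1$ as its *guests*. For a user $j$ other than the root, $P_{j1}$ denotes the pool in which $j$ is a guest. Distinct pools are disjoint. On $P_{ir}$, the highest rate supported for user $i$ is $r$, and no channel outside its pools supports any rate for $i$.

Starting from a value $T_i>0$ for the root, we define pool sizes and further values $T_i$ from the top down. For a user $i$ of level $t$, we require

$$T_i=\delta b_t\,v_1|P_{i1}|\qquad\text{and}\qquad T_i=s_t\,v_r|P_{ir}|\quad(r\ge2), \tag{4}$$

whenever the pool in question exists. All sizes are rational multiples of the root value, which we choose so that they are integers.

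*The convex combination.* Let each user hold each of its own pools for a fraction $a$ of the time, and its guest pool for a fraction $\delta$. The fractions sum to at most $qa+\delta=1$ at a user, and to $a+m\delta=1$ at a pool. They form a fractional bipartite matching, and hence a convex combination of matchings.

Each matching is an integer solution: a user $i$ matched to $P_{ir}$ receives this whole pool at rate $r$, and an unmatched user receives nothing. By (4), the resulting throughput is $T_i/b_0$ at level $0$, $T_i(g/s_t+1/b_t)$ at levels $1\le t<D$, and $T_ig/s_D$ at the root. In each case it equals $T_i$.

*The loss.* Suppose rates $(r_i)$ and a flow of load $k'$ deliver $T$. We show that $1/k'\le1/K+\eta$, which implies $k'>k$. We may assume $k'\eta<1$.

Since $T_i>0$, user $i$ has a pool of index at least $r_i$. Let $r$ be the smallest such index, and call $P_{ir}$ the *main pool* of $i$. Any pool $P_{ir'}$ with $r'>r$ is owned by $i$. By (4), it contributes at most $k'v_r|P_{ir'}|\le 2k'T_iM^{r-r'}$ to the throughput of $i$. These contributions sum to at most $k'\eta T_i$. Thus the flow from $i$ to its main pool is at least $(1-k'\eta)T_i/v_r$.

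The root owns its main pool. Among the users that own their main pool, take one of lowest level $t$, and let $P$ be that pool. By minimality, all $m$ guests of $P$ also have $P$ as their main pool. By (3) and (4),

$$k'|P|\ \ge\ (1-k'\eta)(s_t+m\delta b_{t-1})|P|\ \ge\ (1-k'\eta)K|P| .$$

This rearranges to $1/k'\le1/K+\eta$. □

**Remark 2.** The point constructed is also LP-optimal for suitable weights. Give the root weight one, and each guest of $P_{ir}$, $r\ge2$, weight $w_iv_r/v_1$. Then every channel is fully used, at the highest utility that any user can obtain from it. □

## 5. Analysis of LP-based rate selection

We now prove a matching upper bound for SEP. We first replace the exponentially many conditions (2) by a single matrix inequality. We then bound an expected determinant, and use this bound to analyze a rounding scheme.

### 5.1. From LP solutions to matrices

Fix a feasible solution $(x,y)$ of (1). Regard $y_{ir}=(y_{ir\ell})_\ell$ as a vector in $\mathbb R^L$, and let $Y_{ir}$ be the sum of its entries. For each user, fix a probability distribution $(p_{ir})_r$ with $p_{ir}>0$ whenever $Y_{ir}>0$. Only rates with $p_{ir}>0$ will be selected. For these, define

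$$n_{ir}=\frac{Y_{ir}}{p_{ir}},\qquad X_{ir}=\frac{y_{ir}y_{ir}^{\mathsf T}}{p_{ir}Y_{ir}},$$

with $X_{ir}=0$ if $Y_{ir}=0$. Let $A_i=\sum_rp_{ir}X_{ir}$. We write $\mathrm{Id}$ for the identity matrix and $\preceq$ for the positive semidefinite order.

**Lemma 2.** *Each $A_i$ has rank at most $R$ and trace at most one, and $\sum_iA_i\preceq\mathrm{Id}$. If a rate selection satisfies $\sum_iX_{ir_i}\preceq z\,\mathrm{Id}$, then some flow of load at most $z$ gives $n_{ir_i}$ channels to each user $i$.*

**Proof.** The rank bound is immediate. By (1c), $\|y_{ir}\|_2^2\le x_{ir}Y_{ir}$, so $\operatorname{tr}A_i\le\sum_rx_{ir}=1$. The matrix $\sum_iA_i$ is symmetric with nonnegative entries. Its row $\ell$ sums to $\sum_{i,r}y_{ir\ell}\le1$, so its eigenvalues are at most one.

For $U\subseteq\mathcal I$, let $\chi$ be the indicator vector of $\bigcup_{i\in U}\mathcal L_{ir_i}$. The number $\chi^{\mathsf T}X_{ir_i}\chi$ equals $n_{ir_i}$ for $i\in U$, and is nonnegative for the other users. Hence $\sum_{i\in U}n_{ir_i}\le z\,\chi^{\mathsf T}\chi$, which is (2). □

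Constraint (1c) is redundant for integer solutions. Here it supplies the trace bound, on which the rest of the analysis depends.

### 5.2. The expected determinant

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We use the following facts from Marcus et al. (2015, Section 2, Theorem 4.1 and Corollary 4.4).

- For positive semidefinite $A_i$ and $z>0$, the polynomial $\det(z\,\mathrm{Id}+\sum_iu_iA_i)$ is stable in $u$. The operators $1-\partial_j$, where $\partial_j=\partial/\partial u_j$, preserve stability. Fixing all but one variable of a stable polynomial at real values gives a real-rooted or zero polynomial.
- Let $X_i$ be independent, finitely supported, positive semidefinite random matrices of rank at most one, with means $A_i$. Then the following identity holds, and $\mu$ has only real roots:

$$\mu(z):=\mathbb E\det\Big(z\,\mathrm{Id}-\sum_iX_i\Big)=\prod_j(1-\partial_j)\,\det\Big(z\,\mathrm{Id}+\sum_iu_iA_i\Big)\Big|_{u=0}.$$

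**Lemma 3.** *Let $R\ge3$, and let $X_1,\dots,X_n$ be as above. Suppose each $A_i$ has rank at most $R$ and trace at most one, and $\sum_iA_i\preceq\mathrm{Id}$. Then, for $z>\kappa_R$,*

$$\mathbb E\det\Big(\mathrm{Id}-\frac1z\sum_iX_i\Big)\ge\Big(1-\frac{\kappa_R}z\Big)^n .$$

**Proof.** The left-hand side equals $\prod(1-\theta/z)$, taken over the nonzero roots $\theta$ of $\mu$. There are at most $n$ of them, because $\sum_iX_i$ has rank at most $n$. Thus it suffices to prove that $\mu(z)>0$ for every $z>\kappa_R$.

Let $q=R-1$, $\sigma=\sqrt{1-1/q}$, $\tau=1+1/\sigma$ and $\rho=z-\tau$. Then $\kappa_R=(1+\sigma)^2$. Since $\sigma\ge1/\sqrt2$, we have $\sigma(1+\sigma)>1$, and therefore $\rho>0$. Moreover, $\rho+\tau/q=z-\sigma^2\tau\ge1+\sigma$, so

$$\frac1{\rho+\tau/q}\le1-\frac1\tau. \tag{5}$$

Call a real point $u$ *above the roots* of a polynomial $F$ if $F>0$ on $u+\mathbb R^n_{\ge0}$. Write $\Phi_i^F=\partial_iF/F$, and let $e_j$ be the $j$th unit vector.

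*Claim.* Let $F$ be stable, of degree at most $R$ in $u_j$. Let $u$ be above its roots, with $\Phi_j^F(u)\le1/\rho$. Then $u+\tau e_j$ is above the roots of $G=F-\partial_jF$, and $\Phi_i^G(u+\tau e_j)\le\Phi_i^F(u)$ for all $i$.

To prove the claim, denote the roots of $\xi\mapsto F(u+\xi e_j)$ by $-\lambda_l<0$. There are at most $q+1$ of them, counted with multiplicity, and

$$\phi(\xi):=\Phi_j^F(u+\xi e_j)=\sum_l\frac1{\xi+\lambda_l}.$$

The same formula in the other coordinates shows that every $\Phi_i^F$ is nonnegative above the roots.

Next, let $\psi(\xi)=\Phi_i^F(u+\xi e_j)$. Factoring $F$ in its $i$th variable shows that $\operatorname{Im}\Phi_i^F\le0$ when all variables lie in the upper half-plane. By continuity, $\operatorname{Im}\psi(\xi)\le0$ for $\operatorname{Im}\xi>0$. A real rational function with this property has simple poles with positive residues, and its polynomial part is affine with nonpositive slope. The slope is zero, as $\psi(\xi)\ge0$ for $\xi\ge0$. Thus

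$$\psi(\xi)=\alpha+\sum_l\frac{\alpha_l}{\xi+\lambda_l},\qquad\alpha_l\ge0 .$$

This argument applies to every pair of coordinates and every point above the roots. Hence all $\Phi_i^F$ are nonincreasing in each coordinate there.

We have $\sum_l1/\lambda_l\le1/\rho$. The function $\xi\mapsto\xi/(1+\tau\xi)$ is concave and increasing, vanishes at zero, and maps $1/\lambda$ to $1/(\tau+\lambda)$. For each $l$, Jensen's inequality with $q$ terms and (5) therefore give

$$\sum_{l'\ne l}\frac1{\tau+\lambda_{l'}}\le\frac1{\rho+\tau/q}\le1-\frac1\tau,\qquad\text{so}\qquad 1-\phi(\tau)\ge\frac{\lambda_l}{\tau(\tau+\lambda_l)} .$$

Thus $\phi(\tau)<1$, which also holds if there are no roots. By monotonicity, $G=F(1-\Phi_j^F)$ is positive on $u+\tau e_j+\mathbb R^n_{\ge0}$. Finally, since $\partial_i\Phi_j^F=\partial_j\Phi_i^F$,

$$\Phi_i^G(u+\tau e_j)=\psi(\tau)-\frac{\psi'(\tau)}{1-\phi(\tau)}\le\alpha+\sum_l\alpha_l\Big(\frac1{\tau+\lambda_l}+\frac{\tau}{\lambda_l(\tau+\lambda_l)}\Big)=\psi(0).$$

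This proves the claim.

Now take $F(u)=\det(z\,\mathrm{Id}+\sum_iu_iA_i)$ and $u=(-\tau,\dots,-\tau)$. At this point the matrix is at least $\rho\,\mathrm{Id}$. Hence $u$ is above the roots, and $\Phi_j^F(u)\le\operatorname{tr}A_j/\rho\le1/\rho$ for all $j$. The degree of $F$ in $u_j$ is at most the rank of $A_j$, and the operators $1-\partial_i$ do not increase it. Applying the claim for $j=1,\dots,n$ in turn moves $u$ to the origin, and gives $\mu(z)>0$. □

### 5.3. A rounding scheme

Let $R\ge3$, let $\varepsilon\in(0,1]$ be rational, and set $\gamma=1+\varepsilon/4$. Choose a rational $z$ with $\gamma^2\kappa_R\le z\le(1+\varepsilon)\kappa_R$. For a selection $\pi$ of rates for the users in a set $S$, write

$$W_j=X_{j\pi_j}/z,\qquad B_S=\mathrm{Id}-\sum_{j\in S}W_j,\qquad\Delta_S=\det B_S .$$

Call $\pi$ *admissible* if $B_S$ is positive definite. In that case $0<\Delta_S\le1$, and every restriction of $\pi$ is admissible. By Lemma 2, our goal is an admissible selection for all users.

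The scheme rests on an expansion of $\Delta_S$. Since each $W_j$ has rank at most one, the Sherman–Morrison formula gives $W_j\operatorname{adj}B_S=W_j\operatorname{adj}B_{S-j}$ for $j\in S$, with singular cases following by continuity. Together with $B_S\operatorname{adj}B_S=\Delta_S\,\mathrm{Id}$, this yields

$$\operatorname{adj}B_S=\Delta_S\,\mathrm{Id}+\sum_{j\in S}W_j\operatorname{adj}B_{S-j}. \tag{6}$$

Given also a rate for a user $i\notin S$, we have $\Delta_{S+i}=\Delta_S-\operatorname{tr}(W_i\operatorname{adj}B_S)$. Iterating (6), we obtain

$$\Delta_S=\Delta_{S+i}+\sum_C\omega(i,C)\,\Delta_{S\setminus C},\qquad\omega(i,C)=\operatorname{tr}(W_iW_{j_1}\cdots W_{j_d}). \tag{7}$$

Here $C=(j_1,\dots,j_d)$ ranges over the sequences of distinct users of $S$, including the empty one. Identity (7) does not require admissibility. All $\omega(i,C)$ are nonnegative, because the matrices have nonnegative entries.

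The scheme starts from $S=\emptyset$, and repeats the following steps until $S=\mathcal I$.

1. Let $i$ be the first user outside $S$. Draw a rate for $i$ from $(p_{ir})_r$.
2. With probability $\max\{0,\Delta_{S+i}\}/\Delta_S$, add $i$ to $S$ with this rate.
3. Otherwise, discard the draw. Choose $C$ with probability proportional to $\omega(i,C)\Delta_{S\setminus C}$, and remove the users of $C$ from $S$.

**Lemma 4.** *The scheme returns an admissible selection after $O(I\varepsilon^{-1}\log(2/\varepsilon))$ iterations in expectation. For rational data, each iteration takes expected polynomial time.*

**Proof.** Subtracting a rank-one matrix from a positive definite one leaves at most one nonpositive eigenvalue. Hence $\Delta_{S+i}>0$ implies admissibility, and the selection stays admissible throughout.

The sequence $C$ can be sampled one user at a time. Indeed, by (6), the total weight of the sequences with prefix $C'=(j_1,\dots,j_d)$ is $\operatorname{tr}(W_iW_{j_1}\cdots W_{j_d}\operatorname{adj}B_{S\setminus C'})$, which is computable in polynomial time.

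It remains to bound the number of iterations. Let $\Gamma=\Delta_S-\Delta_{S+i}$. Given the draw, Step 3 is reached with probability $\min\{1,\Gamma/\Delta_S\}$, and by (7) its weights sum to $\Gamma$. So a particular $C$ is removed with probability at most

$$\omega(i,C)\,\Delta_{S\setminus C}/\Delta_S. \tag{8}$$

Let $p(\pi)=\prod_{j\in S}p_{j\pi_j}$, and let $\bar\omega(i,C)$ be the mean of $\omega(i,C)$ under independent draws. Define $c_t(S)$ as the smallest nonnegative number such that, for all admissible $\pi$ on $S$,

$$\Pr[\text{at least $t$ iterations occur, and the selection after $t$ of them is }\pi]\le c_t(S)\,p(\pi)\,\Delta_S(\pi).$$

Thus $c_0(\emptyset)=1$, and $c_0$ vanishes elsewhere. Multiply this bound by the probability of the draw, and then by the probability in Step 2 or by (8). The factor $\Delta_S$ cancels, and the determinant of the new selection takes its place. For a removal, sum over the rates of $i$ and of the users in $C$. As $\omega\ge0$, the sum may be extended to all their rates. This gives

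$$c_{t+1}(S')\le\sum_{S\ne\mathcal I}c_t(S)\Big(\mathbf 1[S'=S+i]+\sum_{C:\,S\setminus C=S'}\bar\omega(i,C)\Big), \tag{9}$$

where $i$ is the first user outside $S$.

Let $H(S)=\gamma^{-|S|}\,\mathbb E\det(\mathrm{Id}-\gamma\sum_{j\in S}W_j)$, again under independent draws. Since $z/\gamma\ge\gamma\kappa_R$, Lemmas 2 and 3 give $H(S)\ge((\gamma-1)/\gamma^2)^I$. Apply (7) to the matrices $\gamma W_j$ and take expectations. In each term of the sum, the two factors depend on disjoint sets of users, so

$$H(S+i)+\sum_C\bar\omega(i,C)H(S\setminus C)=H(S)/\gamma .$$

Together with (9), this shows by induction that $\sum_Sc_t(S)H(S)\le\gamma^{-t}$. The probability of at least $t$ iterations is therefore at most

$$\sum_Sc_t(S)\le\gamma^{-t}\Big(\frac{\gamma^2}{\gamma-1}\Big)^I .$$

Summing the minimum of this bound and one over $t$ completes the proof. □

**Proposition 5.** *For $R\ge2$, every feasible solution of (1), and any distributions $p$ as in Section 5.1, there are rates $r_i$ with $p_{ir_i}>0$ and a flow of load at most $\kappa_R$ giving $n_{ir_i}$ channels to each user. For rational data and $0<\varepsilon\le1$, load at most $(1+\varepsilon)\kappa_R$ is attained in expected time polynomial in the input size and $1/\varepsilon$.*

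**Proof.** For $R=2$, choose $r_i$ with $p_{ir_i}\ge1/2$ and set $f_{i\ell}=y_{ir_i\ell}/p_{ir_i}$. The load is at most 2 by (1d). For $R\ge3$, the second statement follows from Lemmas 2 and 4. There are finitely many rate selections, so letting $\varepsilon\to0$ in (2) gives the first. □

## 6. The exact loss and its consequences

The two bounds combine into our main result.

**Proposition 6.** *For every $R\ge2$, the supremum of the loss over all instances with $R$ rates and all LP solutions of SEP equals $\kappa_R$. The supremum is the same over convex combinations of integer solutions. Hence no formulation in which the throughputs are linear in the variables has a smaller worst-case loss.*

**Proof.** Apply Proposition 5 with $p_{ir}=v_rY_{ir}/T_i$, using any distribution if $T_i=0$. Then $n_{ir}=T_i/v_r$, so the loss is at most $\kappa_R$. Proposition 1 gives the lower bound. □

**Remark 3.** The worst case needs a wide range of rates. Let $N_r=\sum_{r'\ge r}Y_{ir'}$ and $v_0=0$. By keeping its own LP shares at rate $r$, user $i$ obtains throughput $v_rN_r$, while $T_i=\sum_r(1-v_{r-1}/v_r)\,v_rN_r$. The loss is thus also at most $\sum_r(1-v_{r-1}/v_r)$. For the nine positive rates in the experiments of Zhao and Yuan (2024), this is about $2.59$, which is below $\kappa_9$. □

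A second choice of $p$ addresses feasibility under demand bounds.

**Corollary 7.** *If the LP relaxation of SEP is feasible, then the instance with four copies of every channel has an integer solution satisfying all lower and upper demand bounds. One can be found in expected polynomial time.*

**Proof.** Take $p=x$, which is permitted by (1c). By (1e), $n_{ir}\in[\underline n_{ir},\bar n_{ir}]$. We have $\kappa_R\le4-2/(R-1)$, so $\varepsilon=1/(2R)$ gives $(1+\varepsilon)\kappa_R\le4$. For the rates from Proposition 5, the flow problem with user bounds $[\underline n_{ir_i},\bar n_{ir_i}]$ and channel capacity four is feasible. Its bounds are integers, so it has an integer solution. □

**Remark 4.** We do not claim that four is the least number of copies. Proposition 1 does not carry over, because (1e) imposes the demand separately at each rate. Load arbitrarily close to 2 can be necessary, however, by an adaptation of the path example for graph balancing (Ebenlendr et al., 2014).

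For integers $n,M\ge2$, take $v_2=Mv_1$, $n$ users, and pools $P_1,\dots,P_{n-1}$ with $|P_j|=nM^{n-j}$. User $j$ has highest rate 1 on $P_{j-1}$ and highest rate 2 on $P_j$, where these pools exist. It demands throughput $(n-1)M^{n-j}v_2$. An LP solution is given by $x_{j1}=(j-1)/(n-1)$ and $x_{j2}=1-x_{j1}$, with $y_{jr\ell}=(1-1/n)x_{jr}$ on the corresponding pool. Under any rate selection that admits a flow meeting the demands, two users have the same main pool. The load $k$ then satisfies $k\ge2(1-1/n-k/M)$.

Thus the worst-case load needed to meet LP-feasible demands is exactly 2 for two rates, and lies in $[2,\kappa_R]$ in general. □

Finally, we refine the theorem of Correa et al. (2012).

**Corollary 8.** *Consider scheduling on unrelated machines where each job is eligible on at most $R\ge2$ machines. The supremum of the ratio between the optimal nonpreemptive and preemptive makespans equals $\kappa_R$.*

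**Proof.** The proof of Proposition 5 uses only (1c), (1d), nonnegativity, and $\sum_rx_{ir}\le1$. It does not need the sets $\mathcal L_{ir}$ to be nested. Take a preemptive schedule of makespan one, and let $\mathcal L_{ir}$ consist of the $r$th eligible machine $\ell$ of job $i$. Let $x_{ir}=y_{ir\ell}$ be the time that the job spends there, and $p_{ir}$ the fraction of the job processed there. Then $n_{ir}$ is the processing time, and Proposition 5 gives an assignment of makespan at most $\kappa_R$.

Conversely, regard the users and pools of Proposition 1 as jobs and machines. A job of level $t$ takes time $s_t$ on a machine that it owns, and time $\delta b_t$ on the machine where it is a guest. The convex combination of matchings is a preemptive schedule of length one. In any assignment, consider a job of lowest level among those placed on a machine they own. All guests of that machine are placed there too, so its load is at least $K$ by (3). As $K$ can be arbitrarily close to $\kappa_R$, the result follows. □

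## 7. Conclusions and future work

We have determined the worst-case per-user cost of turning an LP solution of CACR into one rate per user. With $R$ candidate rates and divisible channels it is exactly $\kappa_R$, and indivisibility costs each user at most one further channel. By this measure SEP is as strong as the convex hull of the integer solutions, and randomized polynomial-time rounding comes arbitrarily close to the best possible guarantee.

Three questions remain open. The first is the exact loss for a fixed set of rates. The second is whether load 2 always suffices to meet demands for which the LP of SEP is feasible. The third concerns speed: our scheme is sequential and evaluates determinants, and real-time scheduling would call for a parallel method with a similar guarantee.
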